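# Finite Sequential Convexification of a Disjoint Bilinear Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when finitely many convexifications with respect to equations $u^\top Wv=(u^\top x)(v^\top y)$ give the convex hull of a bilinear set, if the vectors $u,v$ may be chosen freely. We treat disjoint constraints $x\in X$, $y\in Y$, where $X\subset\mathbb R^n$ and $Y$ are convex bodies, and let one round use all pairs $(u,v)$ in parallel. We prove that $t$ rounds give the convex hull for every $Y$ if and only if $X$ is affinely equivalent to the product of a box and a set $\{\xi\ge0:\alpha\le\sum_i\xi_i\le1\}$, and has at most $n+t$ facets. For every other $X$, there is a $Y$ for which the error decays no faster than geometrically. Conversely, for all $X$ and $Y$, relative error $\epsilon$ is reached in $O(n^4\log(2n/\epsilon))$ rounds, independently of the shapes of the bodies and of the dimension of $Y$.

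**Keywords:** Disjoint bilinear programming, Sequential convexification, Closure rank, Self-concordant barriers

## 1 Introduction

The object of this paper is the lifted bilinear set with disjoint constraints

$$\mathcal F:=\{(x,y,W)\in X\times Y\times\mathbb R^{n\times m}\mid W=xy^\top\},\tag{1}$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are convex bodies, i.e., compact convex sets with nonempty interior. Linear optimization over $\operatorname{conv}(\mathcal F)$ is disjoint bilinear programming.

Saxena et al. (2010) show that a quadratically constrained set in $\mathbb R^n$ can be convexified in $n$ steps in the symmetric lifted space. Fampa and Lee (2021) adapt their disjunctions to the nonsymmetric lifting in (1). For that lifting, Rahimian and Mehrotra (2021) cycle through the equations $u^\top Wv=(u^\top x)(v^\top y)$, with $u$ and $v$ taken from two orthonormal bases, and prove convergence in the limit. They contrast this with the finite symmetric procedure, but do not show that the limit is needed. This raises our question: *for which domains can well-chosen vectors make the procedure finite?*

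Finite termination is understood for some other relaxations of (1). Linearizing the products of valid inequalities for $X$ and $Y$ is exact if and only if one of the bodies is a simplex (Aubrun et al., 2021). The closest work to ours, and the model for the form of our main theorem, is Aubrun et al. (2022). They prove that level $t$ of the symmetric extension hierarchy is exact for every $Y$ if and only if $X$ is affinely a product of at most $t$ simplices. Zeiss et al. (2026) bound the error of that hierarchy by $O(t^{-1/2})$ for general bodies. For a polytope $X$, Tawarmalani (2024) constructs finite hierarchies by introducing barycentric coordinates. Kojima and Takeda (2001) give iteration bounds for successive convex relaxations that depend on metric data of the instance. None of these results concerns the operators studied here.

We determine the bodies $X$ for which convexification with respect to all pairs $(u,v)$ terminates for every $Y$, together with the exact number of rounds. In the plane, they are the triangles and the quadrilaterals with two parallel sides. The class is incomparable with that of Aubrun et al. (2022): it contains all trapezoids, and it excludes the product of two triangles. We also prove that convergence is always geometric, at a rate depending only on $n$. These results count rounds and make no claim about the cost of a round.

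Section 2 recalls the operators. Section 3 proves the classification, and Section 4 proves geometric convergence. Section 5 discusses what remains open.

**Notation and Definitions:** We write $z=(x,y,W)$ and call $(x,y,xy^\top)$ the *lift* of $(x,y)$. A function $g(x,y)$ is *biaffine* if it is affine in each argument. Its linearization $[g](z)$ replaces each $x_iy_j$ by $W_{ij}$. Put $E(z):=W-xy^\top$ and $\phi_{u,v}(z):=u^\top E(z)v$. If $a(x)$ and $b(y)$ are affine with gradients $u$ and $v$, then

$$[ab](z)-a(x)b(y)=\phi_{u,v}(z).\tag{2}$$

Direct expansion also gives

$$E((1-\lambda)z+\lambda z')=(1-\lambda)E(z)+\lambda E(z')+\lambda(1-\lambda)(x-x')(y-y')^\top.\tag{3}$$

The cone of affine functions nonnegative on $X$ is $X_+$. The polar of $X$ is $X^\circ$, and the dual of a cone $D$ is $D^*$. The *relative error* of a relaxation $C\supseteq\operatorname{conv}(\mathcal F)$ is

$$\Gamma(C):=\sup\{-[g](z)\mid z\in C,\ g\text{ biaffine},\ 0\le g\le1\text{ on }X\times Y\}.$$

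By separation, $\Gamma(C)=0$ if and only if $C=\operatorname{conv}(\mathcal F)$.

## 2 Convexification Operators of Rahimian and Mehrotra (2021)

The initial relaxation is $\mathcal K:=X\times Y\times\mathbb R^{n\times m}$. A *step* replaces a convex set $C$ by

$$\mathcal C_{u,v}(C):=\operatorname{conv}\{z\in C\mid\phi_{u,v}(z)=0\}.$$

This operator preserves inclusions and satisfies $\mathcal C_{u,v}(C)\subseteq C$. It is unchanged by nonzero rescaling of $u$ and $v$, and it is the identity if either vector is zero. Rahimian and Mehrotra (2021) denote by $Q^t$ the result of $t$ sweeps through the $nm$ pairs of basis vectors, starting from $\mathcal K$.

To remove the dependence on the bases, define *rounds* by

$$R^0:=\mathcal K,\qquad R^{t+1}:=\bigcap_{u\in\mathbb R^n,\ v\in\mathbb R^m}\mathcal C_{u,v}(R^t).$$

We write $R^t(X,Y)$ when needed. Each $R^t$ contains $\operatorname{conv}(\mathcal F)$, and any sequence of $t$ steps from $\mathcal K$ produces a superset of $R^t$. By (2),

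$$R^1\subseteq P:=\{z\mid[ab](z)\ge0\text{ for all }a\in X_+,\ b\in Y_+\}\subseteq\mathcal K.\tag{4}$$

For boxes, $P$ is the McCormick relaxation. Starting from $P$ instead of $\mathcal K$ saves at most one round.

One choice of $Y$ is hardest for a given $X$. Let $Y_X\subset\mathbb R^{n+1}$ be the convex body of affine functions $a$ with $0\le a\le1$ on $X$, known as the set of effects in the literature on tensor products of cones. Put $g_X(x,a):=a(x)$.

**Lemma 1.** *Let $\pi,\tau$ be affine maps with linear parts $S,T$ such that $\pi(X)\subseteq X'$ and $\tau(Y)\subseteq Y'$. Define the affine map $\Lambda z:=(\pi(x),\tau(y),([\pi_i\tau_j](z))_{ij})$. Then $E(\Lambda z)=SE(z)T^\top$ and $\Lambda R^t(X,Y)\subseteq R^t(X',Y')$. In particular,*

$$\Gamma(R^t(X,Y))\le\sup\{-[g_X](z)\mid z\in R^t(X,Y_X)\}.\tag{5}$$

*Proof.* The first identity is (2) applied entrywise. It gives $\Lambda\mathcal C_{S^\top u,T^\top v}(C)\subseteq\mathcal C_{u,v}(\Lambda C)$, and the inclusion follows by induction on $t$. For (5), given $0\le g\le1$, take $\pi$ to be the identity and $\tau(y)=g(\cdot,y)$. Then $[g_X](\Lambda z)=[g](z)$. □

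## 3 Finite Convexification

For $d\ge1$ and $0\le\alpha<1$, let

$$T_{d,\alpha}:=\{\xi\in\mathbb R^d_+\mid\alpha\le\sigma(\xi)\le1\},\qquad\sigma(\xi):=\xi_1+\dots+\xi_d.$$

Call $X$ *admissible* if it is affinely equivalent to $[0,1]^k\times T_{d,\alpha}$ for some $k\ge0$, $d$ and $\alpha$. When $d=1$, we may and do take $\alpha=0$. An admissible body has $n+r$ facets, where $r=k+1$ if $\alpha=0$ and $r=k+2$ otherwise. In both cases $r\le n$.

**Theorem 1.** *Let $X\subset\mathbb R^n$ be a convex body.*

*(a) If $X$ is admissible with $n+r$ facets, then $R^r(X,Y)=\operatorname{conv}(\mathcal F)$ for every convex body $Y$. If $Y$ is a polytope, then some finite sequence of steps also transforms $\mathcal K$ into $\operatorname{conv}(\mathcal F)$.*

*(b) If $X$ is not admissible, then there are a convex body $Y$ of dimension at most $n+1$ and a constant $c>0$ such that $\Gamma(R^t(X,Y))\ge c^t$ for all $t\ge0$. If $X$ is a polytope, then $Y$ can be chosen to be a polytope.*

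*(c) If $X$ is admissible with $n+r$ facets, then $R^{r-1}(X,Y_X)\ne\operatorname{conv}(\mathcal F)$.*

For example, the worst case over $Y$ is exactly $n$ rounds for a box and two rounds for a trapezoid. For a quadrilateral without parallel sides, there is a polytope $Y$ for which no finite choice of vectors suffices. We prove the three parts in order. By Lemma 1, affine changes of coordinates in $x$ and in $y$ are harmless.

### 3.1 Admissible Bodies: Sufficiency

*Proof of Theorem 1(a).* Write $x=(s,\xi)\in[0,1]^k\times T_{d,\alpha}$. Consider a biaffine function

$$g=h(\xi,y)+\sum_{j=1}^ks_jb_j(y)$$

that is nonnegative on $X\times Y$. We derive the inequality $[g]\ge0$.

For $\omega\in\{0,1\}^k$, the function $h_\omega:=h+\sum_j\omega_jb_j$ is nonnegative on $T_{d,\alpha}\times Y$. Fix $\omega$ and write $h_\omega=b(y)+\sum_i\xi_ia_i(y)$. Then

$$h_\omega=\sum_i\xi_i(a_i+b)+(1-\sigma)b.\tag{6}$$

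Evaluation at $\xi=e_i$ gives $a_i+b\in Y_+$. If $\alpha=0$, then also $b\in Y_+$, so $[h_\omega]\ge0$ on $P$.

If $\alpha>0$, evaluation at $\xi=\alpha e_i$ gives $a_i+b/\alpha\in Y_+$, and

$$h_\omega=\sum_i\xi_i(a_i+b/\alpha)+(1-\sigma/\alpha)b.\tag{7}$$

Consider a point of $P$ at which $[\sigma b]=\sigma(\xi)b(y)$. There, $[h_\omega]\ge0$ follows from (6) if $b(y)\ge0$, and from (7) if $b(y)\le0$. By (2), one step from $P$ therefore yields $[h_\omega]\ge0$. For either value of $r$, all the inequalities $[h_\omega]\ge0$ hold on $R^{r-k}$.

Next define

$$g_{j,\omega}:=h+\sum_{i\le j}s_ib_i+\sum_{i>j}\omega_ib_i.$$

Suppose that $[g_{j-1,\omega}]\ge0$ on a convex set $C\subseteq\mathcal K$ for every $\omega$. At a point of $C$ with $[s_jb_j]=s_jb_j(y)$, we have

$$[g_{j,\omega}]=(1-s_j)[g_{j-1,\omega^0}]+s_j[g_{j-1,\omega^1}]\ge0,$$

where $\omega^0,\omega^1$ are obtained by setting $\omega_j$ to $0,1$. Thus one step passes from $j-1$ to $j$. Since $g_{0,\omega}=h_\omega$ and $g_{k,\omega}=g$, we obtain $[g]\ge0$ on $R^r$.

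If $Y$ is a polytope, so is $\operatorname{conv}(\mathcal F)$. One step for each pair of facet normals of $X$ and $Y$ gives a subset of $P$. Follow these by the finitely many steps above for each facet of $\operatorname{conv}(\mathcal F)$. □

### 3.2 Monotone Pairs

Let $g$ be biaffine, with $0\le g\le1$ on $X\times Y$, a nonzero bilinear part, and a nonempty zero set $Z\subseteq X\times Y$. Let $G$ be the convex hull of the lifts of the points of $Z$. Fix $z^0$ in the relative interior of $G$. Also fix a direction $\Delta$ with zero $x$- and $y$-components such that $[g](z^0+\Delta)=-1$.

Call $(u,v)$ *monotone for $g$* if

$$\big(u^\top(x-x')\big)\big(v^\top(y-y')\big),\qquad(x,y),(x',y')\in Z,\tag{8}$$

does not take both positive and negative values. The nonmonotone pairs form an open set.

The next lemma shows that a nonmonotone pair leaves a fixed fraction of a violation in place. It adapts the height argument used for split cuts by Cook et al. (1990) and Basu et al. (2012).

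**Lemma 2.** *Let $\mathcal D$ be a compact set of nonmonotone pairs. There is $c\in(0,1)$ such that, for every convex $C\supseteq G$ and every $h\in(0,1]$,*

$$z^0+h\Delta\in C\quad\Longrightarrow\quad z^0+ch\Delta\in\mathcal C_{u,v}(C)\ \text{ for all }(u,v)\in\mathcal D.$$

*In particular, if no pair of nonzero vectors is monotone, then $\Gamma(R^t)\ge c^t$ for some $c>0$ and all $t\ge0$.*

*Proof.* Apply (3) to midpoints of lifts. It shows that $\phi_{u,v}$ takes both signs on $G$. By compactness, there is $\kappa>0$ with $\max_G\phi_{u,v}\ge\kappa$ and $\min_G\phi_{u,v}\le-\kappa$ throughout $\mathcal D$.

For $p\in G$, put $q(p):=(1-\lambda)p+\lambda(z^0+h\Delta)\in C$. By uniform continuity, we can fix $\lambda\in(0,1)$ so that $|\phi_{u,v}(q(p))-\phi_{u,v}(p)|<\kappa$ for all $p\in G$, $h\in[0,1]$ and $(u,v)\in\mathcal D$. Since $G$ is connected, for each pair there is $p\in G$ with $\phi_{u,v}(q(p))=0$. Hence $q(p)\in\mathcal C_{u,v}(C)$. Also $G\subseteq\mathcal C_{u,v}(C)$, because $\phi_{u,v}$ vanishes at lifts.

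Since $z^0$ is relatively interior, we can fix $\mu\in(0,1)$ with $z^0-\mu G\subseteq(1-\mu)G$. Thus $z^0=\mu((1-\lambda)p+\lambda z^0)+(1-\mu)p'$ for some $p'\in G$, and

$$z^0+\mu\lambda h\Delta=\mu q(p)+(1-\mu)p'\in\mathcal C_{u,v}(C).$$

Take $c=\mu\lambda$. For the last assertion, let $\mathcal D$ consist of all pairs of unit vectors, and start from $z^0+\Delta\in\mathcal K$. □

We will use the following elementary fact twice.

**Lemma 3.** *Let $B\subseteq S$ be closed convex sets, with $\operatorname{int}B\ne\emptyset$. Then $B$ is the intersection of $S$ with the halfspaces that support $B$ at points of $\operatorname{int}S$.*

*Proof.* Join $p\in S\setminus B$ to an interior point of $B$. The segment crosses the boundary of $B$ at a point of $\operatorname{int}S$, and a supporting halfspace there excludes $p$. □

**Lemma 4.** *Let $n\ge2$, and let $(u,v)$ be a pair of nonzero vectors that is monotone for $g_X$. Let $S$ be the smallest slab with normal $u$ containing $X$. Then one of the following holds.*

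*(i) $X=S\cap L$, where $L$ is closed and convex, $L+\mathbb Rw=L$, and $u^\top w\ne0$. In particular, $X$ is affinely a prism $[0,1]\times B$.*

*(ii) After a translation and a nonzero rescaling of $u$, we have $X=\{x\in L\mid\alpha\le u^\top x\le1\}$. Here $0\le\alpha<1$, and $L$ is a closed convex cone with $u^\top x>0$ on $L\setminus\{0\}$.*

*Proof.* Regard $v$ as a linear functional on affine functions, with its sign chosen so that (8) is nonnegative. The zero set of $g_X$ contains $X\times\{0\}$. Hence, if $a\in Y_X$ vanishes at $x\in X$, then

$$u^\top(x-x')\,v(a)\ge0\qquad\text{for all }x'\in X.$$

If $x\in\operatorname{int}S$, this forces $v(a)=0$. By Lemma 3, $X=S\cap L$, where $L$ is an intersection of halfspaces $\{a\ge0\}$ with $v(a)=0$.

A nonzero linear functional on affine functions is either a derivative in a direction $w\ne0$, or a nonzero multiple of evaluation at a point. In the first case $L+\mathbb Rw=L$, and boundedness of $X$ gives $u^\top w\ne0$.

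In the second case, translate the evaluation point to the origin, so that $L$ is a cone. Every element of $L\cap u^\perp$ is a recession direction of $X$, so $L\cap u^\perp=\{0\}$. Because $n\ge2$, the interior of $L$ misses $u^\perp$. It is nonempty and connected, so it lies on one side of $u^\perp$. This gives (ii). □

### 3.3 Admissible Bodies: Necessity

*Proof of Theorem 1(b).* We use induction on $n$. Every segment is admissible, so let $n\ge2$. If $g_X$ has no monotone pair of nonzero vectors, apply Lemma 2 with $Y=Y_X$, which is a polytope when $X$ is. Otherwise, Lemma 4 leaves two cases.

**Case 1. $X=[0,1]\times B$.** The body $B$ is not admissible, because $X$ is not. Take $Y$ from the induction hypothesis for $B$. Extend biaffine functions on $B\times Y$ independently of the first coordinate. Lemma 1 with $\pi(x)=(0,x)$ then gives $\Gamma(R^t(X,Y))\ge\Gamma(R^t(B,Y))$.

**Case 2. $X=\{x\in L\mid\alpha\le u^\top x\le1\}$.** Choose linear coordinates with $L=\mathbb R^k_+\times D$ and $k$ maximal. Here $D\subset\mathbb R^l$ is a closed pointed convex cone with nonempty interior, and $l=n-k$. If $l=0$, then $X$ is a rescaling of $T_{n,\alpha}$, contrary to assumption. Maximality excludes $l=1$. Thus $l\ge2$.

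Write $x=(s,\xi)$, and take

$$Y:=\{y\in\mathbb R^l\mid0\le\xi^\top y\le1\text{ for all }(s,\xi)\in X\},\qquad g:=\xi^\top y.$$

The set $Y$ is bounded and contains all sufficiently short vectors of $D^*$. It is therefore a convex body, and it is a polytope when $X$ is. By Lemma 2, it suffices to show that no pair $(f,w)$ of nonzero vectors is monotone for $g$.

Suppose that $(f,w)$ is such a pair, oriented so that (8) is nonnegative. Since $X\times\{0\}\subseteq Z$,

$$f^\top(x-x')\,w^\top y\ge0\qquad\text{for all }(x,y)\in Z,\ x'\in X.\tag{9}$$

For $y$ on the boundary of $D^*$, the cone $L_y:=\mathbb R^k_+\times(D\cap y^\perp)$ is nonzero. Each of its rays meets $X$ in a nondegenerate segment. Scale $y$ into $Y$. If $w^\top y>0$, then (9) shows that these segments consist of maximizers of $f^\top x$ over $X$. A linear function that is constant on such a segment vanishes on it. Therefore $f$ vanishes on $L_y$, and $\max_Xf^\top x=0$. In the same way, $w^\top y<0$ implies $\min_Xf^\top x=0$.

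Since $l\ge2$, the boundary of $D^*$ spans $\mathbb R^l$, so one of these two signs occurs. They cannot both occur, because $f\ne0$. After negating both $f$ and $w$ if necessary, only the positive sign occurs. It follows that $f=(0,-\bar f)$ with $\bar f\in D^*\setminus\{0\}$. Moreover, every $y\in D^*$ that vanishes at a point $\xi\in D$ with $\bar f^\top\xi>0$ satisfies $w^\top y=0$.

Lemma 3 now gives

$$D=\{\xi\mid\bar f^\top\xi\ge0\}\cap L',$$

where $L'$ is a closed convex cone with $L'+\mathbb Rw=L'$. Since $D$ is pointed, $\bar f^\top w\ne0$. Thus $D$ is linearly isomorphic to $\mathbb R_+\times(L'\cap\bar f^\perp)$, contradicting the maximality of $k$. □

### 3.4 Admissible Bodies: Number of Rounds

*Proof of Theorem 1(c).* We again use induction on $n$. The assertion is clear for $r=1$, because $R^0$ is unbounded. Let $r\ge2$, put $C:=R^{r-2}(X,Y_X)$, and use the notation of Section 3.2 for $g=g_X$.

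**Claim 1.** *The affine hull of $G$ is the hyperplane $[g]=0$.*

Let $g'$ be a biaffine function vanishing on $Z$. Since $g'(x,0)=0$, we have $g'(x,a)=(Ma)(x)$ for a linear map $M$ on affine functions. If $a\in X_+$ defines a facet, then $Ma$ vanishes on that facet, so $a$ is an eigenvector of $M$. Eigenvectors forming a minimal linearly dependent set have the same eigenvalue. The facet functions of $X$ satisfy the minimal dependences

$$s_j+(1-s_j)=\sum_i\xi_i+(1-\sigma)\qquad(j=1,\dots,k),$$

and, if $\alpha>0$,

$$(1-\alpha)\sum_i\xi_i=(\sigma-\alpha)+\alpha(1-\sigma).$$

Each involves $\xi_1$, and since $r\ge2$, together they involve every facet function. The facet functions span all affine functions. Hence $M$ is scalar and $g'$ is a multiple of $g$, which proves the claim.

**Claim 2.** *If $[g]<0$ on a compact set $\Sigma$, there is $h>0$ such that $z^0+h\Delta\in\operatorname{conv}(G\cup\{q\})$ for every $q\in\Sigma$.*

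By Claim 1, write $q=z^0+\eta\Delta+p$, with $p$ parallel to $G$. On $\Sigma$, the vector $p$ is bounded and $\eta$ has a positive lower bound. For a fixed small $\mu>0$, the point $z^0-\mu p/(1-\mu)$ lies in $G$. Its convex combination with $q$, with weight $\mu$ on $q$, is $z^0+\mu\eta\Delta$. This proves the claim.

**Claim 3.** *For each monotone pair $(u,v)$ of unit vectors, $C$ contains a segment on which $[g]<0$ and $\phi_{u,v}$ takes both signs.*

Let $B$ be the section of $X$ by the middle hyperplane of the slab in Lemma 4. In either case of that lemma, $B$ is affinely equivalent to a facet of $X$. Up to affine equivalence, each facet is a box of dimension $n-1$ if $d=1$. If $d\ge2$, it is one of

$$[0,1]^{k-1}\times T_{d,\alpha},\qquad[0,1]^k\times T_{d-1,\alpha},\qquad[0,1]^k\times T_{d-1,0}.$$

Thus $B$ is admissible and has at least $(n-1)+(r-1)$ facets. By induction and (5), $R^{r-2}(B,Y_B)$ contains a point with $[g_B]<0$.

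Extend each $a\in Y_B$ to an affine function $\tilde a$ on $X$, constant along $w$ in case (i) of Lemma 4 and homogeneous in case (ii). Then $0\le\tilde a\le2$ on $X$. Apply Lemma 1 to the inclusion $B\to X$ and the linear map $a\mapsto\tilde a/2$. We obtain $z\in C$ with $[g](z)<0$, $x\in B$ and $\phi_{u,v}(z)=0$.

Since $x$ is interior to the slab, the product $(u^\top(x-x'))(v^\top(y-y'))$ takes both signs as $(x',y')$ ranges over $X\times Y_X$. Move $z$ slightly toward a lift of each sign. By (3), the two resulting points are the endpoints of the required segment.

We now finish the proof. A monotone pair of unit vectors exists by part (a) and Lemma 2. Claims 2 and 3 therefore give $z^0+h_0\Delta\in C$ for some $h_0\in(0,1]$.

Every pair of unit vectors has a neighborhood and a number $h>0$ such that $z^0+h\Delta\in\mathcal C_{u,v}(C)$ throughout the neighborhood. For a nonmonotone pair, this is Lemma 2. For a monotone pair, the segment in Claim 3 contains a zero of $\phi_{u,v}$ for all nearby pairs, and Claim 2 applies. Take a finite subcover and the smallest $h$. Since each $\mathcal C_{u,v}(C)$ is convex and contains $z^0$, we get $z^0+h\Delta\in R^{r-1}$. This point violates $[g]\ge0$. □

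## 4 Geometrically Convergent Convexification

We now show that geometric decay, the fastest allowed by Theorem 1(b), is always attained. Only normals to the constraints are needed.

Let $U\subseteq\mathbb R^n$ and $V\subseteq\mathbb R^m$ be such that $X$ and $Y$ are intersections of halfspaces with normals in $\pm U$ and $\pm V$, respectively. Define

$$C^0:=\mathcal K,\qquad C^{t+1}:=\bigcap_{u\in U,\ v\in V}\mathcal C_{u,v}(C^t),\qquad N:=nm+n+m.$$

**Theorem 2.** *For all convex bodies $X,Y$, all such $U,V$, and all $t\ge0$,*

$$\Gamma(C^{t+1})\le6n\sqrt{N+1}\,\exp\left(-\frac{t}{800n^2N}\right).$$

The idea is that a point outside $\operatorname{conv}(\mathcal F)$ violates some product equation by a definite *relative* amount. Any points of $P$ that satisfy this equation are far from it in the local norm of a barrier for $P$. Averaging over them decreases a concave potential by a fixed factor.

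Translations preserve $E(z)$, so we place the centroids of $X$ and $Y$ at the origins. The classical Minkowski–Radon inequality then gives $-X\subseteq nX$ and $-Y\subseteq mY$. We also use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose dual basis consists of unit vectors. Two lemmas precede the proof.

**Lemma 5.** *The following statements hold.*

*(i) If $g$ is biaffine and $0\le g\le1$ on $X\times Y$, then $[g]\ge-n/2$ on $P$.*

*(ii) $P$ is a convex body in $\mathbb R^N$, $-P\subseteq NP$, and $0\in\operatorname{int}P$.*

*(iii) If $x\in\operatorname{int}X$, $y\in\operatorname{int}Y$, and*

$$|[ab](z)-a(x)b(y)|\le a(x)b(y)/n\qquad\text{for all }a\in X_+,\ b\in Y_+,\tag{10}$$

*then $z\in\operatorname{conv}(\mathcal F)$.*

*Proof.* (i) Take an Auerbach basis of the affine functions on $X$ in the supremum norm. It gives $2g-1=\sum_{i=0}^na_ib_i$, with affine factors satisfying $|a_i|\le1$ on $X$ and $|b_i|\le1$ on $Y$. On $P$,

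$$2(1+[a_ib_i])=[(1+a_i)(1+b_i)]+[(1-a_i)(1-b_i)]\ge0.$$

Summing proves (i).

(ii) Applying (i) to $g$ and $1-g$ shows that $P$ is bounded. It is closed, and it is full-dimensional because no nonzero biaffine function vanishes on $X\times Y$. Let $a\in X_+$ and $b\in Y_+$ satisfy $a(0)=b(0)=1$. Then $a\le n+1$ on $X$ and $b\le m+1$ on $Y$. For $z\in P$, it follows that $[ab](z)\le(n+1)b(y)\le N+1$. Hence $[ab](-z/N)\ge0$. Thus $-P\subseteq NP$, which also places $0$ in the interior.

(iii) For this part only, translate so that $x=0$ and $y=0$. Put $X_s:=X\cap(-X)$ and $Y_s:=Y\cap(-Y)$. Condition (10) gives $|u^\top Wv|\le1/n$ on $X^\circ\times Y^\circ$. Since $X_s^\circ=\operatorname{conv}(X^\circ\cup-X^\circ)$, and likewise for $Y$, the bound holds on $X_s^\circ\times Y_s^\circ$.

Auerbach's lemma gives $x^i\in X_s$ and $u^i\in X_s^\circ$ with $\sum_{i=1}^nx^i(u^i)^\top=I$. Then $y^i:=nW^\top u^i\in Y_s$ and $W=\frac1n\sum_ix^i(y^i)^\top$. So $z$ is the average of the lifts of the $2n$ points $\pm(x^i,y^i)$. □

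**Lemma 6.** *There is a positive differentiable function $\psi$ on $\operatorname{int}P$, with $\psi(0)=1$ and $\psi^2$ concave, that has the following property. Let $z,z'\in\operatorname{int}P$ and $0<\rho\le1/5$. If some affine function $\ell\ge0$ on $P$ satisfies $|\ell(z')-\ell(z)|>\rho\,\ell(z)$, then*

$$\psi(z')\le\left(1-\frac{\rho^2}{16N}\right)\psi(z)+\nabla\psi(z)^\top(z'-z).$$

*Proof.* By Lee and Yue (2021, Theorem 2), every convex body in $\mathbb R^N$ has an $N$-self-concordant barrier. This is a convex $C^3$ function $\Phi$ on the interior, tending to infinity at the boundary, whose restriction $\varphi$ to any line satisfies

$$|\varphi'''|\le2(\varphi'')^{3/2},\qquad(\varphi')^2\le N\varphi''.$$

Take such a barrier for $P$ with $\Phi(0)=0$, and set $\psi:=e^{-\Phi/(2N)}$. The second inequality is equivalent to concavity of $\psi^2$.

The open unit ball about $z$ in the norm $\|p\|_z:=(p^\top\nabla^2\Phi(z)p)^{1/2}$ lies in $\operatorname{int}P$ (Nesterov and Nemirovskii, 1994, Theorem 2.1.1). Hence $|\ell(z')-\ell(z)|\le\ell(z)\|z'-z\|_z$, and so $\|z'-z\|_z>\rho$.

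Let $p:=(z'-z)/\|z'-z\|_z$, $\varphi(s):=\Phi(z+sp)$ and $\chi(s):=\psi(z+sp)$. Then

$$\chi''=\chi\left(\frac{(\varphi')^2}{4N^2}-\frac{\varphi''}{2N}\right)\le-\frac{\chi\varphi''}{4N}.$$

Since $\chi$ is concave and positive on $[0,1)$, we have $\chi(s)\ge(1-s)\chi(0)$ there. Since $\varphi''(0)=1$ and $(\varphi'')^{-1/2}$ is $1$-Lipschitz, we have $\varphi''(s)\ge(1+s)^{-2}$. Consequently, $\chi''\le-\chi(0)/(8N)$ on $[0,1/5]$.

The function $\chi(0)+s\chi'(0)-\chi(s)$ is therefore at least $\rho^2\chi(0)/(16N)$ at $s=\rho$. It is nondecreasing for $s\ge0$. Evaluate it at $s=\|z'-z\|_z$. □

*Proof of Theorem 2.* Let $\mathcal A\subseteq X_+$ and $\mathcal B\subseteq Y_+$ consist of the functions with gradients in $\pm U$ and $\pm V$. By the bipolar theorem, their closed conic hulls are $X_+$ and $Y_+$. An inequality that is bilinear in $(a,b)$ thus needs to be checked only on $\mathcal A\times\mathcal B$. This applies to the two inequalities in (10), and it also gives $C^1\subseteq P$.

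Fix a biaffine $g$ with $0\le g\le1$. Put

$$\rho:=\frac1{5n},\qquad\delta:=\frac{\rho^2}{16N},\qquad\eta:=\tfrac12(1-\delta)^{t/2},\qquad\theta:=1-\eta.$$

The map $\Lambda z:=(\theta x,\theta y,\theta^2W)$ commutes with every $\mathcal C_{u,v}$. For any biaffine $f$,

$$[f](\Lambda z)=\theta^2[f](z)+\theta\eta\big(f(x,0)+f(0,y)\big)+\eta^2f(0,0).\tag{11}$$

For $z\in P$, $a\in X_+$ and $b\in Y_+$, this gives $[ab](\Lambda z)\ge\eta^2[ab](0)$. Hence $\Lambda P\subseteq(1-\eta^2)P\subset\operatorname{int}P$. This inclusion and $-P\subseteq NP$, combined with concavity and positivity of $\psi^2$, give

$$\eta\le\psi\le\sqrt{N+1}\qquad\text{on }\Lambda P.\tag{12}$$

We prove by induction on $j\ge0$ that

$$-[g](z)\le\frac n{2\eta}(1-\delta)^j\psi(z)\qquad\text{for all }z\in\Lambda C^{j+1}.\tag{13}$$

For $j=0$, use Lemma 5(i) and (12). Assume (13) for $j$, and take $z\in\Lambda C^{j+2}$. If $z\in\operatorname{conv}(\mathcal F)$, then $-[g](z)\le0$ and we are done. Otherwise, by Lemma 5(iii), some $(a,b)\in\mathcal A\times\mathcal B$ violates (10). By the definition of $C^{j+2}$, we can write $z$ as a convex combination $\sum_i\lambda_iz^i$, with

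$$z^i\in\Lambda C^{j+1},\qquad[ab](z^i)=a(x^i)b(y^i).$$

The functions $a$, $b$ and $[ab]$ are affine in $z$ and positive on $\operatorname{int}P$. Suppose that each had relative change at most $\rho$ from $z$ to some $z^i$. Then

$$1-5\rho\le\frac{(1-\rho)^2}{1+\rho}\le\frac{[ab](z)}{a(x)b(y)}\le\frac{(1+\rho)^2}{1-\rho}\le1+5\rho,$$

contradicting the choice of $(a,b)$. So Lemma 6 applies to every $z^i$. The gradient terms cancel on averaging, and $\sum_i\lambda_i\psi(z^i)\le(1-\delta)\psi(z)$. Averaging (13) over the $z^i$ completes the induction.

Finally, let $z\in C^{t+1}$. By (11), $[g](\Lambda z)\le\theta^2[g](z)+2\eta$. Thus (12) and (13) give

$$-\theta^2[g](z)\le2\eta+\frac{n\sqrt{N+1}}{2\eta}(1-\delta)^t=\big(1+n\sqrt{N+1}\big)(1-\delta)^{t/2}.$$

The theorem follows from $\theta\ge1/2$, $n\sqrt{N+1}\ge2$ and $\delta=1/(400n^2N)$. □

**Corollary 1.** *For every convex body $X\subset\mathbb R^n$, every convex body $Y$ of any dimension, and every $t\ge0$,*

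$$\Gamma(R^{t+1}(X,Y))\le15n^2\exp\left(-\frac t{4000n^4}\right).$$

*Proof.* By (5), we may take $Y=Y_X$. Apply Theorem 2 with all vectors and $m=n+1$, so that $N\le5n^2$. □

The results also apply to the original sweeps $Q^t$.

**Corollary 2.** *Let $X$ and $Y$ be coordinate boxes with $n,m\ge2$, and form $Q^t$ with the coordinate bases. There is $c>0$ such that, for all $t\ge1$,*

$$c^t\le\Gamma(Q^t)\le6n\sqrt{N+1}\,\exp\left(-\frac{t-1}{800n^2N}\right).$$

*Proof.* With $U,V$ the coordinate bases, monotonicity gives $Q^t\subseteq C^t$, and Theorem 2 gives the upper bound.

For the lower bound, take the boxes to be $[-1,1]^n$ and $[-1,1]^m$, and use the inequality of Clauser et al. (1969):

$$g=\tfrac14(2-x_1y_1-x_1y_2-x_2y_1+x_2y_2)\in[0,1].$$

A vertex is a zero of $g$ when exactly one of $x_1y_1,\ x_1y_2,\ x_2y_1,\ -x_2y_2$ equals $-1$. Each of the four possibilities occurs, and the remaining coordinates are free. Thus every product $x_iy_j$ takes both signs on $Z$. Since $Z=-Z$, no pair $(e_i,e_j)$ is monotone. Apply Lemma 2 to each of the $nmt$ steps. □

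**Remark 1.** On these boxes, the coordinate sweeps never terminate, whereas a suitable finite sequence of steps is exact by Theorem 1(a). For the instances in Theorem 1(b), no change of vectors helps. □

## 5 Discussion and Future Research

For disjoint constraints, we have identified the bodies $X$ for which convexification terminates for every $Y$. For these, the worst-case number of rounds is the number of facets minus the dimension. For each other fixed $X$, the worst-case number of rounds needed for relative error $\epsilon$ is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.

Three questions remain. First, we have not classified the individual pairs $(X,Y)$ for which the rounds terminate. Admissibility of either body is sufficient, and Lemma 2 gives a necessary condition. Second, we do not know the best power of $n$ in Corollary 1. Third, our upper bounds concern disjoint constraints. If coupling constraints are added to $\mathcal K$, the bounds still control the derivation of inequalities valid for (1), but not of inequalities that depend on the coupling.
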